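# Arbitrarily Weak Regularizers Give Minimax Optimal Autoencoders on Closed Latent Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein and relational regularized autoencoders penalize a discrepancy between the encoded sample and a prior. Common choices, such as spherical sliced fused Gromov Wasserstein (SSFG) and Gaussian maximum mean discrepancy (MMD), are much weaker than the Wasserstein distance. The usual analysis then gives suboptimal or even logarithmic rates. We show that this weakness need not cost any data.

Let the latent space be a closed connected manifold of dimension $d\ge3$. Let the data law be the image of its uniform law under a $C^{\alpha+1}$ embedding, for an integer $\alpha\ge1$. We train over sufficiently large balls of Lipschitz encoders and Sobolev decoders, and over a bounded family of smooth priors containing the uniform law. Every autoencoder whose loss is within a constant factor of the minimum then has 2-Wasserstein error of order at most $n^{-(\alpha+1)/(2\alpha+d)}$. This is the minimax rate, with no logarithmic factor.

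The discrepancy need only be comparable to a squared spectral norm whose positive weights decay at least like a power larger than $d$ at every scale. The decay may be arbitrarily fast. On the sphere, this covers quadratic SSFG with finite concentration and a nonzero Wasserstein part, and Gaussian MMD with any fixed bandwidth. The proof turns a random sample into an exact design by a diffeomorphism of bounded Sobolev norm. We also find the worst-case error as a function of the training loss, which is where the regularizers differ.

## 1 Introduction

A generative autoencoder has an encoder $E$, a decoder $G$ and a prior $p$ on the latent space. Training asks that $G\circ E$ reconstruct the sample and that the encoded sample resemble $p$. New data are then drawn from $G\sharp p$.

Much work has gone into the discrepancy that measures this resemblance. The Wasserstein autoencoder [21] uses MMD or a discriminator, and its sliced version [11] uses one-dimensional projections. The relational regularized autoencoder [23] uses sliced fused Gromov Wasserstein (SFG) and learns the prior. Nguyen, Nguyen, Ho, Pham and Bui [13] argue that SFG discriminates too weakly. They strengthen it to SSFG by optimizing the distribution of projections.

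This raises a statistical question: how strong must the discrepancy be for the autoencoder to use its data optimally? For an $\alpha$-smooth density on a manifold of dimension $d\ge3$, the optimal Wasserstein error is $n^{-(\alpha+1)/(2\alpha+d)}$ [5, 14]. Wasserstein GANs attain it in $W_1$, up to logarithms, with discriminators adapted to the smoothness [18]. Tang and Yang [20] attain it in $W_1$ with mixtures of autoencoders. They choose the discrepancy carefully and smooth the encoded sample, warning that the unsmoothed version may overfit.

For a fixed weak discrepancy, the closest analysis is that of Gerber, Jiang, Polyanskiy and Sun [8]. They estimate densities by minimizing the energy distance of order $b$, and their exponent has $d+b$ in place of $d$. They approach the optimal rate by letting $b\to0$ with $n$. Their argument compares the minimizer with the truth, whose squared discrepancy from the sample has order $1/n$. We show that for SSFG and Gaussian MMD no argument using only this loss level can give the optimal rate.

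We compare the minimizer with a better competitor. A small smooth deformation of the true encoder makes the encoded sample agree with the prior *exactly* at all frequencies up to order $n^{1/(2\alpha+d)}$. A weak discrepancy barely sees the remaining frequencies. This competitor therefore has very small loss, and every near-minimizer must fit the low frequencies accurately.

**Our contributions.** We work with closed latent manifolds of dimension $d\ge3$, in the model of Section 2.2.

**1.** We prove that constant-factor minimizers of the unsmoothed objective are minimax optimal in $W_2$, for every discrepancy that is weak in the sense of Definition 3. On the sphere, examples include SFG, SSFG and its variants, and Gaussian MMD.

**2.** We prove that, with probability close to one, a diffeomorphism with bounded $W^{\alpha+1,2d}$ norm maps a uniform sample to an exact design of strength proportional to $n^{1/(2\alpha+d)}$.

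**3.** We determine, up to constants, the worst-case error at each level of training loss down to the level that gives the minimax rate. For SSFG, the exponents do not depend on the fixed concentration parameter.

**4.** We show that the first result fails when the regularizer is $W_2^2$ itself.

The latent space must be diffeomorphic to the data manifold, as in the main model of [18] and unlike [5, 20]. The decoder class depends on $\alpha$. Our results concern the full-sample objective and make no claim about optimization algorithms.

**Organization.** Section 2 describes the objective and the model. Section 3 states the main results, Section 4 compares regularizers, and Section 5 concludes. All proofs are in Appendix A.

**Notation:** The latent space $\mathcal Z\subset\mathbb R^k$ is a smooth compact connected submanifold without boundary, of dimension $d\ge3$. Its uniform probability measure is $\sigma$. Densities and the norms $\|\cdot\|_r$ refer to $\sigma$. We write $\langle\nu,f\rangle=\int f\,d\nu$, and $T\sharp\nu$ for a pushforward. Constants $C,c,t_0>0$ may depend on the fixed parameters of the model and the objective. They never depend on $n$, on the frequency $t$, or on the data law.

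## 2 Background

### 2.1 Regularized autoencoders and SSFG

Given observations $X_1,\dots,X_n\in\mathbb R^D$ with empirical measure $\mu_n$, a discrepancy $\mathcal D$ and a fixed $\lambda>0$, the training loss is
$$\mathcal L(E,G,p)=\frac1n\sum_{i=1}^n|X_i-G(E(X_i))|^2+\lambda\,\mathcal D(E\sharp\mu_n,p).$$

For two laws on the line, the quadratic fused Gromov Wasserstein cost $D_{fgw}$ is the minimum over couplings $\gamma$ of
$$(1-\beta)\int(x-y)^2d\gamma+\beta\iint\big[(x-x')^2-(y-y')^2\big]^2d\gamma\,d\gamma .$$
Let $\theta\sharp q$ be the projection of $q$ along a unit vector $\theta$. SFG is the average of $D_{fgw}(\theta\sharp q,\theta\sharp p)$ over uniform $\theta$. SSFG [13] is
$$\mathrm{SSFG}(q,p)=\max_{|\epsilon|=1}\ \mathbb E_{\theta\sim\mathrm{vMF}(\epsilon,\kappa)}D_{fgw}(\theta\sharp q,\theta\sharp p),$$
where the von Mises–Fisher (vMF) density is proportional to $\exp(\kappa\,\epsilon\cdot\theta)$. The variants MSSFG and PSSFG use vMF mixtures and power spherical densities instead.

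Implementations use only the increasing and decreasing couplings, which need not be optimal [2]. Our results cover both the exact cost and this sorted version.

### 2.2 Statistical model

Fix an integer $\alpha\ge1$, and write $\|\cdot\|_*$ for the Sobolev norm of $W^{\alpha+1,2d}(\mathcal Z)$.

**Definition 1.** The class $\mathcal M(\alpha,L)$ consists of the laws $\mu=g\sharp\sigma$ such that $g:\mathcal Z\to\mathbb R^D$ has a left inverse $e:\mathbb R^D\to\mathbb R^k$, and $\|g\|_{C^{\alpha+1}},\|e\|_{C^{\alpha+1}}\le L$.

Every $C^{\alpha+1}$ embedding $g$ qualifies for some $L$. We write $X_i=g(Z_i)$, where the unobserved $Z_i$ are independent with law $\sigma$. Their empirical measure is $\sigma_n$.

**Definition 2.** Fix a radius $K$ and a family $\mathcal P$ of probability densities on $\mathcal Z$, with $1\in\mathcal P$ and $\|p\|_{C^\alpha}\le K$ for all $p\in\mathcal P$. A triple $(E,G,p)$ is *feasible* if

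- $E:\mathbb R^D\to\mathbb R^k$ is $K$-Lipschitz and maps each $X_i$ into $\mathcal Z$;
- $G:\mathcal Z\to\mathbb R^D$ satisfies $\|G\|_*\le K$;
- $p\in\mathcal P$.

It is an *$M$-minimizer* if its loss is at most $M$ times the infimum over feasible triples.

The decoder is not required to be injective. The main example is the spherical latent space $\mathcal Z=\mathbb S^d$ of [4]. There $\mathcal P$ may be the vMF mixtures with bounded concentrations, which are isotropic Gaussian mixtures conditioned on the sphere.

## 3 Minimax optimality with weak discrepancies

### 3.1 Weak discrepancies

Let $(\phi_j)_{j\ge0}$ be an orthonormal basis of $L^2(\sigma)$ with $-\Delta\phi_j=\omega_j^2\phi_j$ and $0=\omega_0<\omega_1\le\cdots$. Put
$$\Pi_t=\mathrm{span}\{\phi_j:\omega_j\le t\},\qquad P_t\nu=\sum_{\omega_j\le t}\langle\nu,\phi_j\rangle\phi_j,\qquad \|\nu\|_w^2=\sum_{j\ge1}w(\omega_j)\langle\nu,\phi_j\rangle^2 .$$

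**Definition 3.** A discrepancy $\mathcal D$ is *weak*, with profile $w:[\omega_1,\infty)\to(0,\infty)$, if there are $A\ge1$ and $\varepsilon>0$ such that
$$w(s)\le A\,(t/s)^{d+\varepsilon}\,w(t)\qquad(s\ge t\ge\omega_1),\tag{1}$$
and, for all probability measures $q$ on $\mathcal Z$ and all $p\in\mathcal P$,
$$\mathcal D(q,p)\ge A^{-1}\|q-p\|_w^2,\qquad \mathcal D(q,\sigma)\le A\|q-\sigma\|_w^2.\tag{2}$$

For a power profile, (1) says precisely that the weights are summable. It places no limit on how quickly $w$ may decay.

**Proposition 1.** *The following discrepancies are weak.*

*(a) On any $\mathcal Z$: the squared MMD of a translation-invariant kernel on $\mathbb R^k$ with spectral density comparable to $(1+|y|)^{-k-b}$, $b>0$, and the squared energy distance of order $b\in(0,2)$. The profile is $w(t)=t^{-d-b}$.*

*(b) On $\mathbb S^d$: the squared MMD of any kernel $\sum_{m\ge0}c_m(z\cdot z')^m$ with all $c_m>0$ and $\limsup c_{m+1}/c_m<1$. This includes Gaussian and inverse multiquadric kernels of any fixed bandwidth.*

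*(c) On $\mathbb S^d$: SFG, SSFG, MSSFG and PSSFG, exact or sorted, with $0\le\beta<1$ and fixed finite concentrations. The profile is $w(t)=t^{-d-1}$.*

The proof is in Appendix A.6. Part (c) is a spherical counterpart of the comparison between sliced Wasserstein distances and negative Sobolev norms due to Park and Slepčev [15].

### 3.2 The minimax rate

**Theorem 1.** *Let $d\ge3$, let $\alpha\ge1$ be an integer, and let $K\ge K_0(\mathcal Z,\alpha,L,D)$. Fix $\lambda>0$, $M\ge1$ and a weak discrepancy $\mathcal D$.*

*(a) For every $\mu\in\mathcal M(\alpha,L)$ and every measurable choice $(\hat E,\hat G,\hat p)$ of an $M$-minimizer,*
$$\big(\mathbb E\,W_2^2(\hat G\sharp\hat p,\mu)\big)^{1/2}\le C\,n^{-\frac{\alpha+1}{2\alpha+d}}.$$

*(b) If $D\ge k$ and $L\ge L_0(\mathcal Z,\alpha)$, every estimator $\hat\mu$ satisfies*
$$\sup_{\mu\in\mathcal M(\alpha,L)}\mathbb E\,W_1(\hat\mu,\mu)\ge c\,n^{-\frac{\alpha+1}{2\alpha+d}}.$$

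The proof is in Appendix A.5. Part (b) is the usual lower bound [14], which we verify for our class. In part (a), no parameter of the method changes with $n$. A related effect is known in regression, where a fixed Gaussian kernel attains Sobolev rates under exponentially small regularization [12].

The competitor used in the proof comes from the next theorem. A point set is a *design of strength $t$* if its empirical measure integrates every function in $\Pi_t$ exactly.

**Theorem 2.** *For each $t\ge t_0$ there is an event $\Omega_t$, determined by $Z_1,\dots,Z_n$, with*
$$\mathbb P(\Omega_t)\ge1-Ct^{2\alpha+d}/n,$$
*on which the following holds. There is a smooth diffeomorphism $T$ of $\mathcal Z$ such that $T$ and $T^{-1}$ are 2-Lipschitz, $\|T\|_*+\|T^{-1}\|_*\le C$, and $T(Z_1),\dots,T(Z_n)$ is a design of strength $t$. Moreover,*
$$\|P_s(T\sharp\sigma_n-\sigma)\|_2\le C\,t^{-\alpha}(s/t)^{d/2}\big(1+\log(s/t)\big)\qquad(s\ge t).\tag{3}$$
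*The constants depend only on $\mathcal Z$ and $\alpha$.*

The proof is in Appendix A.3. Moving points along gradients of polynomials and concluding by a topological argument is the method of Bondarenko, Radchenko and Viazovska [3], extended to manifolds in [7]. They are free to choose the starting points. Here the points are random, and we must control $\alpha+1$ derivatives of a single map that moves them all. To first order, our map is a linearized transport map as in Ambrosio, Stra and Trevisan [1].

### 3.3 Training loss and generative error

**Theorem 3.** *In the setting of Theorem 1(a), let $t\ge t_0$ and $\tau(t)=w(t)\,t^{-2\alpha}$.*

*(a) On $\Omega_t$, some feasible triple has loss at most $C\tau(t)$.*

*(b) On $\Omega_t$, for each fixed $M'$, every feasible triple with loss at most $M'\tau(t)$ satisfies $W_2(G\sharp p,\mu)\le C_{M'}\,t^{-\alpha-1}$.*

*(c) On $\Omega_{2t}$, some feasible triple has loss at most $C\tau(t)$ and satisfies $W_2(G\sharp p,\mu)\ge c\,t^{-\alpha-1}$.*

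The proof is in Appendix A.4. The same factor $w(t)$ appears in (a) and (b), so it cancels in Theorem 1. The events do not depend on the discrepancy.

## 4 Comparison of regularizers

**The loss that training must reach:** By (2), the true triple $(e,g,\sigma)$ has expected loss of order $1/n$. Theorem 3 gives the worst error compatible with that loss. It also gives the loss level that guarantees the minimax rate. With $t_n=n^{1/(2\alpha+d)}$, the orders are as follows.

| Regularizer | Profile $w(t)$ | Worst error at loss $1/n$ | Loss giving the minimax rate |
|---|---|---|---|
| Proposition 1(a) | $t^{-d-b}$ | $n^{-(\alpha+1)/(2\alpha+d+b)}$ | $n^{-1}t_n^{-b}$ |
| SFG, SSFG and variants, on $\mathbb S^d$ | $t^{-d-1}$ | $n^{-(\alpha+1)/(2\alpha+d+1)}$ | $n^{-1}t_n^{-1}$ |
| Inverse multiquadric MMD, on $\mathbb S^d$ | $\exp(-\Theta(t))$ | $(\log n)^{-\alpha-1}$ | $\exp(-\Theta(t_n))$ |
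| Gaussian MMD, on $\mathbb S^d$ | $\exp(-\Theta(t\log t))$ | $(\log\log n/\log n)^{\alpha+1}$ | $\exp(-\Theta(t_n\log n))$ |

In every row, the loss guarantees the minimax rate only once it is well below the loss of the truth. The sliced discrepancies need polynomial precision, while the two analytic kernels need far more. Changing the fixed concentration of SSFG affects only constants.

**A strong regularizer:** The conclusion of Theorem 1 does not extend to the Wasserstein distance itself.

**Proposition 2.** *Take $\mathcal D=W_2^2$ and keep the other assumptions of Theorem 1(a). There is a constant $M$ such that, for large $n$ and with probability at least $1/2$, some $M$-minimizer satisfies $W_2(G\sharp p,\mu)\ge c\,n^{-1/d}$.*

The proof is in Appendix A.7. The proposition makes no claim about exact minimizers.

## 5 Conclusion

In our model, all weak discrepancies give minimax optimal autoencoders once the loss is within a constant factor of its minimum. The choice of discrepancy determines how small that loss must be. We have not treated priors with a boundary or with tails, including Gaussian mixtures on $\mathbb R^d$. Infinite concentration, minibatch noise and the convergence of gradient methods are also left open.

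## Appendix A: Proofs

### A.1 Analytic preliminaries

Balls $B(z,\rho)$ are geodesic. Geodesic and Euclidean distances on $\mathcal Z$ are comparable. The nearest-point projection $\pi$ onto $\mathcal Z$ is smooth and Lipschitz on a fixed neighborhood of $\mathcal Z$. We view $\nabla f$ as an $\mathbb R^k$-valued function and define $\nabla^mf$ componentwise. Throughout, $t\ge1$, $1<r<\infty$, and $r'$ is the conjugate exponent.

**Spectral estimates.** The local Weyl law [10] gives
$$\sum_{\omega_j\le t}\phi_j(z)^2\le Ct^d,\qquad \dim\Pi_t\sim c_{\mathcal Z}\,t^d .\tag{4}$$
With $\Lambda=(-\Delta)^{1/2}$, elliptic theory [19] gives $\|\Lambda f\|_r\asymp\|\nabla f\|_r$ and $\|f\|_{W^{m,r}}\asymp\|(I-\Delta)^{m/2}f\|_r$. By duality,
$$\|\nabla\psi\|_r\le C\sup\Big\{\int\nabla\psi\cdot\nabla f\,d\sigma:\ \|\nabla f\|_{r'}\le1\Big\}.\tag{5}$$

Let $V_t=\chi(\Lambda/t)$, where $\chi$ is smooth, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$. Then $V_t$ fixes $\Pi_t$ and takes values in $\Pi_{2t}$. The Hörmander–Mikhlin multiplier theorem on compact manifolds [17] gives, for integers $0\le l\le m$,
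$$\|f-V_tf\|_{W^{l,r}}\le Ct^{l-m}\|f\|_{W^{m,r}},\qquad \|V_tf\|_{W^{m,r}}\le Ct^{m-l}\|f\|_{W^{l,r}}.\tag{6}$$
With the Poincaré inequality, this yields $\|\nabla V_tf\|_r\le C\|\nabla f\|_r$.

**Local suprema.** Put $\mathsf M_tF(z)=\sup_{B(z,1/t)}|F|$. Averaging over balls shows that, for fixed $a\ge1$,
$$\|F\|_\infty\le Ct^{d/r}\|\mathsf M_tF\|_r,\qquad\|\mathsf M_{t/a}F\|_r\le C_a\|\mathsf M_tF\|_r.\tag{7}$$
The Sobolev embedding on balls of radius $2/t$, after rescaling, gives $\|\mathsf M_tF\|_r\le C\sum_{l\le d}t^{-l}\|F\|_{W^{l,r}}$. By (6), for $f\in\Pi_{2t}$ and $m\ge1$,
$$\|\mathsf M_tf\|_r\le C\|f\|_r,\qquad\|\mathsf M_t\nabla^mf\|_r\le Ct^{m-1}\|\nabla f\|_r.\tag{8}$$
On a Euclidean unit ball we have $\|F\|_{C^1}\le C(\|F\|_{L^1}+\|D^{\alpha+1}F\|_{L^{2d}})$. Rescaling and integrating over the center gives, for $r\le2d$,
$$\|\mathsf M_tF\|_r+t^{-1}\|\mathsf M_t\nabla F\|_r\le C\big(\|F\|_r+t^{-\alpha-1}\|F\|_*\big).\tag{9}$$

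**Compositions.** The norm $\|\cdot\|_*$ controls the $C^{\alpha,1/2}$ norm, and derivatives of order $\alpha+1$ enter the chain rule linearly. Hence composing on the left with a map of bounded $C^{\alpha+1}$ norm preserves boundedness in $\|\cdot\|_*$.

Suppose also that $\Phi$ is a diffeomorphism of $\mathcal Z$ with $\|\Phi\|_*$ and $\mathrm{Lip}(\Phi^{-1})$ bounded. The same observation and a change of variables show that $\|\Phi^{-1}\|_*\le C$ and $\|F\circ\Phi^{-1}\|_*\le C\|F\|_*$. The Jacobian of $\Phi$ is bounded below, and is bounded in $W^{\alpha,2}$.

**Transport.** Peyre's inequality [16] implies that, if $\rho$ has density at least $c$ and $\nu$ is any probability measure, then
$$W_2(\nu,\rho)\le2c^{-1/2}\sup\{\langle\nu-\rho,f\rangle:\ f\text{ smooth},\ \|\nabla f\|_2\le1\}.\tag{10}$$

### A.2 The event $\Omega_t$

Put $\xi=\sigma_n-\sigma$ and $r_*=(2d)'$. Let $\eta\in(0,1/2)$ be a small constant depending only on $\mathcal Z$ and $\alpha$. Constants that multiply $\eta$ below do not depend on $\eta$.

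Using the Voronoi cells of a maximal separated set, partition $\mathcal Z$ into cells of diameter at most $\eta/t$ and measure at least $c(\eta/t)^d$. Let $\Omega_t$ be the event that the following hold.

- **(E1)** $|\xi(Q)|\le\eta\,\sigma(Q)$ for every cell $Q$.
- **(E2)** $\sigma_n(B(z,\rho))\le C(\rho^d+t^{-2\alpha-d}\log t)$ for all $z$ and $\rho>0$.
- **(E3)** $|\langle\xi,f\rangle|\le\eta\,t^{-\alpha-1}\|\nabla f\|_{r_*}$ for all $f\in\Pi_{2t}$.
- **(E4)** $\|P_s\xi\|_2\le\eta\,t^{-\alpha}(s/t)^{d/2}(1+\log(s/t))$ for all $s\ge t$.

**Lemma 1.** *For $t\ge3$, we have $\mathbb P(\Omega_t^c)\le Ct^{2\alpha+d}/n$.*

*Proof.* Put $y=n/t^{2\alpha+d}$. We may assume $y\ge1$. We show that each condition fails with probability at most $C/y$.

For (E1), Bernstein's inequality and a union bound give $Ct^d\exp(-cyt^{2\alpha})\le C/y$.

For (E2), it suffices to consider dyadic radii $\rho\ge t^{-(2\alpha+d)/d}$ and balls of radius $2\rho$ centered on a $\rho$-net. There are at most $Ct^{2\alpha+d}$ such balls. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. If the constant in (E2) is large, each ball therefore fails with probability at most $t^{-(2\alpha+d+1)y}$. The total is at most $Ct^{-y}\le C/y$.

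For (E3), let $R=\Lambda^{-1}P_{2t}\xi$. Each value $R(z)$ is an average of $n$ independent centered variables. By (4) and $d\ge3$, they have variance at most $Ct^{d-2}$ and size at most $Ct^{d-1}$. Since $t^d\le n$, Bernstein's moment bound gives $\mathbb E|R(z)|^{2d}\le C(t^{d-2}/n)^d$. Hence $\mathbb E\|R\|_{2d}^2\le Ct^{d-2}/n$. For $f\in\Pi_{2t}$,
$$|\langle\xi,f\rangle|=|\langle R,\Lambda f\rangle|\le C\|R\|_{2d}\|\nabla f\|_{r_*},$$
so Markov's inequality gives the claim.

For (E4), we have $\mathbb E\|P_s\xi\|_2^2\le Cs^d/n$. Apply Markov's inequality at $s=2^it$, with a smaller constant in place of $\eta$. The failure probability at level $i$ is at most $C/(y(1+i)^2)$. Sum over $i$ and use monotonicity in $s$. ∎

**Lemma 2.** *On $\Omega_t$, the following hold whenever the right-hand sides are defined:*
$$\int|F|\,d\sigma_n\le2\int\mathsf M_tF\,d\sigma,\qquad|\langle\xi,F\rangle|\le3\eta\int\big(\mathsf M_tF+t^{-1}\mathsf M_t\nabla F\big)d\sigma,\tag{11}$$
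$$\|F\|_2\le2\|F\|_{L^2(\sigma_n)}+t^{-\alpha-1}\|F\|_*.\tag{12}$$
*Suppose also that $S$ is a diffeomorphism of $\mathcal Z$ with $\mathrm{Lip}(S^{-1})\le C$ and $\|S\|_{C^m}\le Ct^{m-1}$ for $1\le m\le d+1$. Then*
$$|\langle\xi,f\circ S\rangle|\le C'\eta\,t^{-\alpha-1}\|\nabla f\|_2\qquad(f\in\Pi_t).\tag{13}$$

*Proof.* On each cell, (E1) gives $\sigma_n(Q)\le2\sigma(Q)$ and
$$\Big|\int_QF\,d\xi\Big|\le\eta\,\sigma(Q)\sup_Q|F|+3\sigma(Q)\operatorname{osc}_QF.$$
Summing over cells proves (11).

Apply the second bound in (11) to $|F|^2$ and use (9). This gives
$$\|F\|_2^2\le\|F\|_{L^2(\sigma_n)}^2+C\eta\big(\|F\|_2^2+t^{-2\alpha-2}\|F\|_*^2\big),$$
which proves (12) when $C\eta\le1/2$.

For (13), we may assume that $f$ has mean zero and $\|\nabla f\|_2=1$. Put $F=f\circ S$. The chain rule, (8) and a change of variables give $\|\nabla F\|_2\le C$ and $\|F\|_{W^{d+1,2}}\le Ct^d$. Split $F$ into $P_tF$ and dyadic frequency bands. By (E3), (E4) and $r_*\le2$,
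$$|\langle\xi,F\rangle|\le C\eta t^{-\alpha-1}+C\sum_{i\ge0}\eta t^{-\alpha}2^{id/2}(i+1)\,(2^it)^{-d-1}t^d\le C'\eta t^{-\alpha-1}.\qquad∎$$

### A.3 Proof of Theorem 2

We prove a slightly more general statement. Let $b\in\Pi_t$ satisfy
$$|\langle b,f\rangle|\le t^{-\alpha-1}\|\nabla f\|_{r_*}\quad\text{for all smooth }f.\tag{14}$$
On $\Omega_t$ we construct $T$ with the stated bounds and with $P_t(T\sharp\sigma_n-\sigma)=b$. Theorem 2 is the case $b=0$, together with Lemma 1.

**Step 1: a family of diffeomorphisms.** For a constant $C_0$ to be chosen, let
$$\mathcal K=\Big\{\psi\in\Pi_{2t}:\ \int\psi\,d\sigma=0,\ \|\nabla\psi\|_{2d}\le C_0t^{-\alpha-1}\Big\}.$$
This is a compact convex subset of a finite-dimensional space. For $\psi\in\mathcal K$, put $u=\nabla\psi$. By (7), (8) and $\alpha\ge1$,
$$\|u\|_*\le CC_0,\qquad\|u\|_{C^m}\le CC_0\,t^{m-3/2}\quad(m\ge0).$$

Define $T_v(z)=\pi(z+vu(z))$ for $v\in[0,1]$, and put $T=T_1$. For large $t$, each $T_v$ moves points by less than $1/t$ and is within $CC_0t^{-1/2}$ of the identity in $C^1$. It is therefore a diffeomorphism, and both it and its inverse are 2-Lipschitz. The chain rule gives $\|T\|_*+\|T^{-1}\|_*\le C$ and $\|T\|_{C^m}\le Ct^{m-1}$ for $m\ge1$.

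**Step 2: a fixed point.** Define a mean-zero function $\Gamma\psi\in\Pi_{2t}$ by requiring, for all smooth $f$,
$$\int\nabla(\Gamma\psi)\cdot\nabla f\,d\sigma=\int u\cdot\nabla V_tf\,d\sigma-\langle T\sharp\sigma_n-\sigma-b,\,V_tf\rangle.\tag{15}$$
The right-hand side vanishes on constants and depends only on $P_{2t}f$. So $\Gamma$ is well defined, and it is continuous. With $h=V_tf$, the right-hand side equals
$$\langle b-\xi,h\rangle-\langle\xi,u\cdot\nabla h\rangle-\int(h\circ T-h-u\cdot\nabla h)\,d\sigma_n.$$
We bound the three terms in absolute value.

The first is at most $2t^{-\alpha-1}\|\nabla h\|_{r_*}$, by (14) and (E3).

The second is at most $C\eta\|u\|_{2d}\|\nabla h\|_{r_*}$, by (11), Hölder's inequality and (8).

For the third, the curve $v\mapsto T_v(z)$ has initial velocity $u(z)$. Taylor's formula gives
$$|h\circ T-h-u\cdot\nabla h|\le C|u|^2\big(\mathsf M_t\nabla h+\mathsf M_t\nabla^2h\big).$$
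By (11), (7) and (8), the third term is at most $Ct\|u\|_\infty\|u\|_{2d}\|\nabla h\|_{r_*}$.

Since $\|\nabla h\|_{r_*}\le C\|\nabla f\|_{r_*}$, inequality (5) now gives
$$\|\nabla\Gamma\psi\|_{2d}\le C_1t^{-\alpha-1}\big(1+\eta C_0+C_0^2t^{-1/2}\big),$$
where $C_1$ does not depend on $C_0$ or $\eta$. Choose $C_0=3C_1$, then $\eta\le1/C_0$, and then $t_0\ge C_0^4$ large enough for Step 1.

Then $\Gamma$ maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. At this point, (15) with $f\in\Pi_t$ reads $\langle T\sharp\sigma_n-\sigma-b,f\rangle=0$, as required.

**Step 3: higher frequencies.** Let $s\ge t$, and put
$$s_*=t^{1+2\alpha/d},\qquad H(s)=1+(s/s_*)^d\log t.$$
By (E2) and the Lipschitz bound on $T_v^{-1}$, the measure $\nu_v=T_v\sharp\sigma_n$ satisfies $s^d\nu_v(B(z,1/s))\le CH(s)$. Averaging over balls and using Fubini's theorem,
$$\int|F|^2d\nu_v\le Cs^d\int\nu_v(B(z,1/s))\,\mathsf M_sF(z)^2\,d\sigma(z)\le CH(s)\|\mathsf M_sF\|_2^2.\tag{16}$$
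Fix $f\in\Pi_s$ with $\|f\|_2\le1$, so that $\|\nabla f\|_2\le s$.

Suppose $s\le s_*$. Then $H(s)\le Cs/t$, because $\log t\le Cs_*/t$. Also $\|u\|_{L^2(\sigma_n)}\le Ct^{-\alpha-1}$ by (11) and (8). Differentiating along $T_v$ and using (16) and (8),
$$|\langle T\sharp\sigma_n-\sigma_n,f\rangle|\le C\|u\|_{L^2(\sigma_n)}\sup_v\|\nabla f\|_{L^2(\nu_v)}\le Ct^{-\alpha}(s/t)^{3/2}.$$
Together with (E4) and $d\ge3$, this proves (3) in this range.

Suppose $s>s_*$. Then (16) and (8) give directly
$$|\langle T\sharp\sigma_n-\sigma,f\rangle|\le CH(s)^{1/2}\le Ct^{-\alpha}(s/t)^{d/2}\sqrt{\log t}.$$
In this range $\log t\le C\log(s/t)$, so (3) follows again. ∎

### A.4 Proof of Theorem 3

**Part (a).** Take $T$ from Theorem 2. Let $G=g\circ T^{-1}$ and $p=1$. Let $E$ be a Kirszbraun extension of $T\circ e$ from $g(\mathcal Z)$ to $\mathbb R^D$. This triple is feasible when $K\ge K_0$, and it reconstructs the sample exactly.

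Its code distribution $q=T\sharp\sigma_n$ satisfies $P_t(q-\sigma)=0$. By (1) and (3),
$$\|q-\sigma\|_w^2\le Aw(t)\sum_{i\ge0}2^{-i(d+\varepsilon)}\|P_{2^{i+1}t}(q-\sigma)\|_2^2\le C\tau(t)\sum_{i\ge0}2^{-i\varepsilon}(i+1)^2.\tag{17}$$
The series converges, and (2) proves the claim.

**Part (b).** All the measures involved have uniformly bounded support, so we may assume that $t$ is large. Put $z_i=E(X_i)$ and $q=E\sharp\mu_n$. Let $R^2$ be the reconstruction term of the loss. Since $w(t)\le Ct^{-d}$,
$$R^2\le Ct^{-2\alpha-d}.\tag{18}$$
For $0<\omega_j\le t$, condition (1) gives $\omega_j^{-2}\le At^{-2}w(\omega_j)/w(t)$. By (2) and Cauchy–Schwarz,
$$|\langle q-p,f\rangle|\le Ct^{-\alpha-1}\|\nabla f\|_2\qquad(f\in\Pi_t).\tag{19}$$

*Step 1: the decoder is an embedding.* By (E1), every point of $\mathcal Z$ is within $1/t$ of a sample point. Hence $\Psi=\pi\circ E\circ g$ is a well-defined $C$-Lipschitz map of $\mathcal Z$ into itself, with $\Psi(Z_i)=z_i$.

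Each cell has $\sigma_n$-mass at least $ct^{-d}$. By (18), it contains a sample point where $|G\circ\Psi-g|\le Ct^{-\alpha}$. The Lipschitz bounds then give
$$\|G\circ\Psi-g\|_\infty\le C/t.\tag{20}$$
So $\Phi=\pi\circ e\circ G$ is defined on an open subset $U\supset\Psi(\mathcal Z)$ of $\mathcal Z$, and $\|\Phi\circ\Psi-\mathrm{id}\|_\infty\le C/t$. In particular, $\Phi\circ\Psi$ is homotopic to the identity.

Suppose $\Psi$ omitted a point $z_0$. The identity of $H_d(\mathcal Z;\mathbb Z/2)\ne0$ would then factor through $H_d(U\setminus\{z_0\};\mathbb Z/2)$. This group vanishes, because $U\setminus\{z_0\}$ has no compact component. Therefore $\Psi$ is onto and $U=\mathcal Z$.

Writing any two points as values of $\Psi$, we obtain
$$|z-z'|\le C|\Phi(z)-\Phi(z')|+C/t.\tag{21}$$
We have $\|\Phi\|_*\le C$, so $\Phi$ is bounded in $C^{1,1/2}$. Apply (21) to the ends of a geodesic of length $t^{-1/2}$ with unit initial velocity $v$. Taylor's formula gives $|D\Phi(z)v|\ge c-Ct^{-1/4}\ge c/2$.

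It follows that $|\Phi(z)-\Phi(z')|\ge c'|z-z'|$. For pairs within distance $t^{-1/2}$ this is Taylor's formula again, and for other pairs it is (21). Thus $\Phi$ is an injective local diffeomorphism, and it is onto because $\mathcal Z$ is compact and connected.

Put $S=\Phi^{-1}$ and $\rho=S\sharp\sigma$. By Appendix A.1, $\|S\|_*+\|G\circ S\|_*\le C$. The density of $\rho$ is the Jacobian of $\Phi$, so it is bounded below and bounded in $W^{\alpha,2}$.

*Step 2: reconstruction beyond the sample.* Since $Z_i=\pi(e(X_i))$,
$$|z_i-S(Z_i)|\le C|\Phi(z_i)-Z_i|\le C|G(z_i)-X_i|.\tag{22}$$
Hence $\|G\circ S-g\|_{L^2(\sigma_n)}\le CR$. By (12) and (18),
$$W_2(G\sharp\rho,\mu)\le\|G\circ S-g\|_2\le Ct^{-\alpha-1}.$$
As $G$ is $C$-Lipschitz, it remains to prove $W_2(p,\rho)\le Ct^{-\alpha-1}$.

*Step 3: matching the prior.* We use (10), so let $\|\nabla f\|_2\le1$. Both $p$ and $\rho$ are bounded in $W^{\alpha,2}$, which gives
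$$|\langle p-\rho,f-P_tf\rangle|\le Ct^{-\alpha-1}.$$
We may therefore assume $f\in\Pi_t$.

Put $S'=\pi\circ V_tS$. Apply (9) with $r=2d$ to $S-V_tS$, and use (6), (7) and (11). This gives
$$\|S-S'\|_{L^2(\sigma+\sigma_n)}\le Ct^{-\alpha-1},\qquad\|S-S'\|_\infty\le Ct^{-3/2},\qquad\|S-S'\|_{C^1}\le Ct^{-1/2}.$$
Moreover, $\|V_tS\|_{C^m}\le C\|V_tS\|_{W^{m+1,2d}}\le Ct^{m-1}$ for $m\ge1$, by (6) with $l=2$. So $S'$ satisfies the hypotheses of (13). Now write
$$\langle p-\rho,f\rangle=\langle p-q,f\rangle+\int(f\circ\Psi-f\circ S')\,d\sigma_n+\langle\xi,f\circ S'\rangle+\int(f\circ S'-f\circ S)\,d\sigma.$$
The first and third terms are $O(t^{-\alpha-1})$, by (19) and (13).

By (20) and (22), the points $\Psi(Z_i)$, $S'(Z_i)$ and $S(Z_i)$ are within $C/t$ of one another. The two remaining integrands are thus bounded by $CF|\Psi-S'|$ and $CF|S'-S|$, where $F=(\mathsf M_{t/C}\nabla f)\circ S$.

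Since $S$ is bi-Lipschitz, (11), (7) and (8) give $\|F\|_{L^2(\sigma+\sigma_n)}\le C$. By Cauchy–Schwarz and (22), both integrals are at most $C(R+t^{-\alpha-1})\le Ct^{-\alpha-1}$. This proves (b).

**Part (c).** The set $J=\{j:t<\omega_j\le2t\}$ has size comparable to $t^d$, by (4). Consider $b_0=|J|^{-1/2}\sum_{j\in J}\pm\phi_j$. Khintchine's inequality and (4) show that the signs can be chosen so that $\|\Lambda^{-1}b_0\|_{2d}\le C/t$. Hence $b=c_1t^{-\alpha}b_0$ satisfies (14) at level $2t$, for a small $c_1$ independent of $\eta$.

On $\Omega_{2t}$, take the corresponding map $T$ from Appendix A.3 and form the triple of part (a). We still have $P_t(q-\sigma)=0$, so (17) bounds its loss by $C\tau(t)$.

Let $f=b_0/t$, so that $\|\nabla f\|_2\le2$. By (13), for small $\eta$,
$$\langle T\sharp\sigma-\sigma,f\rangle=\langle b,f\rangle-\langle\xi,f\circ T\rangle\ge(c_1-C\eta)t^{-\alpha-1}\ge ct^{-\alpha-1}.$$
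The pointwise Sobolev inequality [9] gives $|f(z)-f(z')|\le|z-z'|(h(z)+h(z'))$ for a function $h$ with $\|h\|_2\le C\|\nabla f\|_2$. Integrate it against an optimal coupling of $T\sharp\sigma$ and $\sigma$. Both have bounded density, so $W_2(T\sharp\sigma,\sigma)\ge ct^{-\alpha-1}$.

Finally, the Lipschitz map $E$ sends $\mu$ to $T\sharp\sigma$ and $G\sharp\sigma$ to $\sigma$. Therefore $W_2(G\sharp\sigma,\mu)\ge ct^{-\alpha-1}$. ∎

### A.5 Proof of Theorem 1

**Part (a).** By Theorem 3(a) and (b), on $\Omega_t$ every $M$-minimizer has error at most $Ct^{-\alpha-1}$. The error is always bounded by a constant, which covers $t<t_0$. The estimator does not depend on $t$, so Lemma 1 gives, for all $x>0$,
$$\mathbb P\big(W_2(\hat G\sharp\hat p,\mu)>x\big)\le Cn^{-1}x^{-\frac{2\alpha+d}{\alpha+1}}.$$
The exponent $(2\alpha+d)/(\alpha+1)$ exceeds 2 because $d\ge3$. Integrating the tail proves the claim.

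**Part (b).** Choose a chart in which $\sigma$ is a constant multiple of Lebesgue measure. Such a chart is obtained from any other by reparametrizing the first coordinate. Fix a nonzero smooth function $\zeta$ with small compact support, and let $h=n^{-1/(2\alpha+d)}$. Choose $N\asymp h^{-d}$ points $x_i$ so that the functions $\zeta((\cdot-x_i)/h)$ have disjoint supports in the chart.

For $v\in\{0,1\}^N$ and a small constant $a$, put
$$S_v(x)=x+ah^{\alpha+1}\sum_iv_i\,\zeta\Big(\frac{x-x_i}h\Big)(1,0,\dots,0),$$
and extend $S_v$ by the identity. The maps $S_v$ and $S_v^{-1}$ are bounded in $C^{\alpha+1}$. Cutting off $S_v\circ\pi$ away from $\mathcal Z\subset\mathbb R^k\subset\mathbb R^D$ gives a left inverse of $S_v^{-1}$. Hence $\mu_v=S_v^{-1}\sharp\sigma$ belongs to $\mathcal M(\alpha,L)$ for $L\ge L_0$. Its density is
$$\det DS_v=1+ah^\alpha\sum_iv_i\,(\partial_1\zeta)\big((x-x_i)/h\big).$$

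The Kullback–Leibler divergence between any two $n$-fold products is thus at most $Ca^2nh^{2\alpha}\le Ca^2N$. Testing against the $C$-Lipschitz function $h\sum_i(v_i-v_i')(\partial_1\zeta)((x-x_i)/h)$ gives
$$W_1(\mu_v,\mu_{v'})\ge ca\,h^{\alpha+1+d}\|v-v'\|_1.$$
The Varshamov–Gilbert bound provides $\exp(cN)$ vectors at mutual $\ell_1$ distance at least $cN$. For small $a$, Fano's inequality [22, Chapter 2] gives a risk of at least $ch^{\alpha+1}$ for large $n$. Small $n$ follows because the minimax risk is nonincreasing in $n$. ∎

### A.6 Proof of Proposition 1

Write $\nu=q-p$, and let $\mathcal F\nu$ be its Fourier transform on $\mathbb R^k$.

**Part (a).** The squared MMD is comparable to the squared norm of $\nu$ in $H^{-(k+b)/2}(\mathbb R^k)$. Restriction from $H^{(k+b)/2}(\mathbb R^k)$ to $H^{(d+b)/2}(\mathcal Z)$ is bounded and has a bounded right inverse [6]. By duality, this norm is equivalent to $\|\nu\|_w$ with $w(t)=t^{-d-b}$.

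The squared energy distance is $c\int|\mathcal F\nu(y)|^2|y|^{-k-b}dy$, so only the region $|y|\le1$ needs a further argument. Since $\nu$ has mass zero and is supported on $\mathcal Z$, testing against $\exp(-\mathrm iy\cdot z)-1$ gives $|\mathcal F\nu(y)|\le C|y|\,\|\nu\|_w$ there. The resulting integral converges because $b<2$.

**Part (b).** Put $\gamma=(d+1)/2$. By the Funk–Hecke formula, the kernel $(z\cdot z')^m$ acts on spherical harmonics of degree $\ell$ with eigenvalue
$$k_{m,\ell}=\frac{\Gamma(\gamma)\,m!}{2^m\,i!\,\Gamma(\ell+i+\gamma)}\qquad\text{if }m=\ell+2i\text{ for an integer }i\ge0,$$
and with eigenvalue zero otherwise. For $m=\ell+2i$,
$$\frac{k_{m+1,\ell+1}}{k_{m,\ell}}=\frac{\ell+2i+1}{2(\ell+i+\gamma)}<1.$$
The eigenvalues $a_\ell=\sum_mc_mk_{m,\ell}$ of the kernel are therefore positive, and $\limsup a_{\ell+1}/a_\ell<1$. Extend them to a step function $w$ of the frequency $\sqrt{\ell(\ell+d-1)}$. Then (1) holds, and the squared MMD equals $\|\nu\|_w^2$.

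On the sphere, a Gaussian kernel has $c_m\propto x^m/m!$ for some $x>0$. The series for $a_\ell$ then gives $a_\ell\asymp(x/2)^\ell/\Gamma(\ell+\gamma)$. An inverse multiquadric kernel $(x+|z-z'|^2)^{-b}$ has $c_{m+1}/c_m\to2/(x+2)<1$, and $a_\ell\ge c_\ell k_{\ell,\ell}\ge\exp(-C\ell)$. These estimates give the profiles in Section 4.

**Part (c).** On $[-1,1]$,
$$\big[(x-x')^2-(y-y')^2\big]^2\le32\big[(x-y)^2+(x'-y')^2\big].$$
Using the increasing coupling for the upper bound, both the exact and sorted costs lie between $(1-\beta)W_2^2$ and $64W_2^2$.

Each listed discrepancy is a supremum over a rotation-invariant family of uniformly bounded slicing densities. The supremum is at least the average over rotations, which corresponds to uniform slicing. Each discrepancy is therefore comparable to
$$SW_2^2(q,p)=\int W_2^2(\theta\sharp q,\theta\sharp p)\,d\sigma(\theta).$$

For the lower bound in (2), let $F$ and $F_1$ be the distribution functions of $\theta\sharp p$ and $\theta\sharp q$. The function $F$ is $C$-Lipschitz, since $p\le K$ and $\theta\sharp\sigma$ has bounded density. Let $\mathcal R$ be the region between the two graphs. Then
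$$\int(F-F_1)^2dx=2\iint_{\mathcal R}|u-F(x)|\,dx\,du\le2C\iint_{\mathcal R}|x-F^{-1}(u)|\,dx\,du=C\,W_2^2(\theta\sharp q,\theta\sharp p).$$
By Plancherel's theorem, the average of the left-hand side over $\theta$ is a multiple of the squared energy distance of order 1. Part (a) now gives the lower bound.

For the upper bound, let $\bar q_\theta$ be the average of $q$ over rotations fixing $\theta$. It has the same projection along $\theta$ as $q$. Let $q_\ell$ be the degree-$\ell$ component of $q$, and let $N_\ell\asymp\ell^{d-1}$ be the dimension of that eigenspace. The degree-$\ell$ component of $\bar q_\theta$ has squared norm $q_\ell(\theta)^2/N_\ell$. By (10),
$$W_2^2(\theta\sharp q,\theta\sharp\sigma)\le W_2^2(\bar q_\theta,\sigma)\le4\sum_{\ell\ge1}\frac{q_\ell(\theta)^2}{N_\ell\,\ell(\ell+d-1)}.$$
Integrating over $\theta$ gives $SW_2^2(q,\sigma)\le C\sum_{\ell\ge1}\ell^{-d-1}\|q_\ell\|_2^2$. ∎

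### A.7 Proof of Proposition 2

Put $\delta=n^{-1/d}$. Since every prior is bounded by $K$, any $n$ balls of radius $c\delta$ carry at most half of its mass. Every feasible triple therefore has loss at least $c\delta^2$.

Running the heat flow for time $\delta^2$ moves $\sigma_n$ by at most $C\delta$ in $W_2$. As in [1], inequalities (10) and (4) then give
$$\mathbb E\,W_2^2(\sigma_n,\sigma)\le C\delta^2+\frac Cn\sum_{j\ge1}\omega_j^{-2}\exp(-2\delta^2\omega_j^2)\le C\delta^2.$$

Let $T(z)=\pi(z+\delta\nabla\phi_1(z))$, and form the triple of Appendix A.4(a) from this map. For large $n$ it is feasible. By Markov's inequality, its loss is at most $C\delta^2$ with probability at least $1/2$. On that event it is an $M$-minimizer for a constant $M$.

On the other hand, $\langle T\sharp\sigma-\sigma,\phi_1\rangle=\delta\omega_1^2+O(\delta^2)$, so $W_1(T\sharp\sigma,\sigma)\ge c\delta$. The encoder is Lipschitz and sends $\mu$ to $T\sharp\sigma$ and $G\sharp\sigma$ to $\sigma$. Hence $W_2(G\sharp\sigma,\mu)\ge c\delta$. ∎
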